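# Interval Prediction with Polynomial Order and Guaranteed Accuracy for Continuous-Time Systems with Rank-One Parametric Uncertainties

Claude

*Autonomous unpublished manuscript*

**Abstract.** Interval prediction is studied for linear parameter-varying systems with $n$ states, $m$ inputs and $N$ unmeasured parameters. Each parameter varies arbitrarily in an interval and multiplies a rank-one matrix. The nominal matrix is Hurwitz, but need not be Metzler. An explicit predictor with $n(n+N+1)$ states is designed, and its input-to-state stability is characterized by a linear matrix inequality. The main result compares it with the tightest possible intervals, signal by signal. There is a number $\kappa=O((n+N)^{53})$ with the following property. If the system stays stable when the parameter intervals are enlarged $\kappa$ times, then the predicted width is at most $m\kappa$ times a fixed two-sided moving average of the exact width of the enlarged system. This holds for every initial box and all bounded time-varying input bounds. Under the same hypothesis, the factor relative to the original system is $m\kappa^{N+1}$. The factors are large, but depend on the dimensions only.

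## I. Introduction

A planner acting under uncertainty needs an enclosure of all possible future trajectories. For linear parameter-varying (LPV) models, interval predictors provide one by integrating a single differential equation. Stability of this equation is only a first requirement, since bounded intervals can still be arbitrarily wider than the set they enclose.

Leurent, Efimov, Raïssi and Perruquetti [1, Theorem 1] designed a predictor for polytopic systems with a Metzler centre, and gave sufficient linear matrix inequalities (LMIs) for its input-to-state stability (ISS). It was later used in predictive control [2]. Tight decomposition functions [3] give the best monotone embedding with $2n$ states in fixed coordinates. For time-invariant dynamics, the Metzler requirement can be removed by time-varying [4] or non-square [5] transformations. The order in [5], like the complexity of polyhedral invariant sets [6], is not bounded in terms of $n$. Bako and Andrieu [7] expressed the tightest intervals of a time-invariant system through convolutions, which in general have no finite-dimensional realization.

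Combining such convolutions with a small-gain argument is natural. The resulting stability test is exact for perturbations with memory (see [8] for discrete time). Real memoryless parameters are more delicate, as shown by Megretski's problem on the circle criterion [9].

This paper seeks a predictor whose order and loss of accuracy are both bounded in terms of the dimensions, for each individual input bound and initial box. None of the works above gives such a guarantee. It is obtained here for independent rank-one parameters, under a stability margin polynomial in the dimensions. The centre–radius structure of the predictor follows [7], and the use of principal minors and cycle products is inspired by Rump's theory for constant matrices [10]. The main new step is a lower bound on the reachable set generated by an arbitrary time-varying source of uncertainty.

## II. Preliminaries

Inequalities and absolute values of vectors and matrices are elementwise. For a set, $|\cdot|$ is the Lebesgue measure. The letters $C,C_0,C_1,C_2$ denote absolute constants, and $C$ may change from line to line. Signals are extended by zero to $t<0$, the symbol $*$ denotes convolution, and $\|\cdot\|_1$ is the $L_1$ norm.

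### A. Nonnegative systems

A Metzler matrix $\mathcal A$ has nonnegative off-diagonal entries. It is Hurwitz if and only if $\mathcal A^\top Q+Q\mathcal A\prec0$ for some diagonal $Q\succ0$. In that case, for $\mathcal B,\mathcal C\ge0$, the matrix $\mathcal A+\mathcal B\mathcal C$ is Hurwitz if and only if $-\mathcal C\mathcal A^{-1}\mathcal B$ has spectral radius below one [11].

### B. Impulse responses

**Lemma 1** [12], [13]. *Let $g$ be the impulse response, possibly complex, of a stable, strictly proper, scalar transfer function $G$ of order at most $n$. For every constant $G_0$,*
$$\|g\|_1\le2n\sup_\omega|G(\mathrm i\omega)+G_0|,\qquad \|g\|_1\le2\pi n\sup_{t>0}t|g(t)|.$$
*In discrete time, $\sum_k|g_k|\le(2n+1)\max_{|z|=1}|G(z)|$.*

Both continuous-time bounds follow from the fact that $\|g\|_1$ is at most twice the sum of the Hankel singular values [12]. The second also uses Hilbert's inequality.

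**Lemma 2** [14]. *Let $y$ be a linear combination of $n$ exponentials $e^{\lambda s}$ with $|\operatorname{Re}\lambda|\le a$. If $Z$ is a subset of positive measure of an interval $I$, then*
$$\sup_I|y|\le e^{a|I|}\,(C_0|I|/|Z|)^{n-1}\sup_Z|y|,\qquad C_0\ge1.$$

By continuity, polynomial coefficients are allowed if exponents are counted with multiplicity. The next lemma is a variant of the Nikolskii inequalities for shift-invariant spaces [15].

**Lemma 3.** *Let $f$ be continuous, and let all matrices $[f(T+s_i-s_j)]_{i,j}$ have rank at most $n^2$. Then*
$$\int_0^{2T}\min\{|f(s)|,|f(T)|\}\,ds\ge\frac{T|f(T)|}{4n^2}.$$

*Proof.* Draw $2n^2$ points $s_i$ independently and uniformly in $[0,T]$. The strictly diagonally dominant rows define a nonsingular principal submatrix, so at least $n^2$ rows are not strictly dominant. Hence
$$\sum_{i\ne j}\min\{|f(T+s_i-s_j)|,|f(T)|\}\ge n^2|f(T)|.$$
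Take expectations, noting that $T+s_i-s_j$ has density at most $1/T$. ∎

The rank condition holds for $f(s)=pe^{\pm As}u$, with $A\in\mathbb R^{n\times n}$, a row $p$ and a column $u$. It also holds for a product of two such functions.

## III. Problem statement

Consider the LPV system
$$\dot x(t)=\Big(A+\sum_{i=1}^N\theta_i(t)b_ic_i\Big)x(t)+Bd(t),\qquad t\ge0,\tag{1}$$
with $x(t)\in\mathbb R^n$, $d(t)\in\mathbb R^m$, known columns $b_i$, known rows $c_i$, and $m,N\ge1$.

**Assumption 1.** *The matrix $A$ is Hurwitz. The unknown functions $\theta_i$ are measurable and satisfy $|\theta_i(t)|\le\rho$ for a known level $\rho>0$.*

**Assumption 2.** *There are known vectors $x_c,x_r$ and known bounded measurable signals $d_c,d_r$, called the data, such that $|x(0)-x_c|\le x_r$ and $|d(t)-d_c(t)|\le d_r(t)$.*

Every interval matrix has the form (1) with $N\le n^2$. The system is called *stable at level $\rho$* if its transition matrices are bounded uniformly in time and in $\theta$. This is necessary for any predictor to give bounded intervals for all data.

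### A. The goal

An interval predictor must ensure
$$\underline x(t)\le x(t)\le\overline x(t),\qquad t\ge0.\tag{2}$$
Its $k$-th interval is then at least as long as the *exact width*
$$w_k^\rho(t)=\sup\,\big(x_k(t)-x_k'(t)\big),$$
where $x,x'$ range over the trajectories admitted by the data at level $\rho$. The goal is an ISS predictor that also obeys a reverse estimate for all data, with order and constants depending only on $n,m,N$.

### B. A motivating example

In [1], the system matrix lies in a polytope contained in $[A_0-\Delta A_-,A_0+\Delta A_+]$, with $A_0$ Metzler and $\Delta A_\pm\ge0$. With $x^\pm=\max\{\pm x,0\}$, the predictor is
$$\begin{aligned}\dot{\underline x}&=A_0\underline x-\Delta A_+\underline x^--\Delta A_-\overline x^++Bd_c-|B|d_r,\\ \dot{\overline x}&=A_0\overline x+\Delta A_+\overline x^++\Delta A_-\underline x^-+Bd_c+|B|d_r.\end{aligned}\tag{3}$$
For zero input and $x_c=0$, its solution is $\overline x=-\underline x=e^{A_1t}x_r$, where $A_1=A_0+\Delta A_++\Delta A_-$. Thus (3) can be ISS only if $A_1$ is Hurwitz.

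**Example (motivating).** Let
$$A'=\begin{bmatrix}-1-\varepsilon&1\\1&-1-\varepsilon\end{bmatrix},\quad A''=\begin{bmatrix}-1&\omega\\-\omega&-1\end{bmatrix},\quad B=\begin{bmatrix}1\\-1\end{bmatrix},\quad|d|\le1.$$
For $A'$ with $\varepsilon>0$ and no parametric uncertainty, (3) is ISS. Its widths tend to $2/\varepsilon$, whereas the exact widths tend to $2/(2+\varepsilon)$.

For $A''$ with $\omega\ge1$, no constant real change of coordinates makes (3) ISS. Indeed, a matrix $[a_{ij}]$ similar to $A''$ has $a_{11}a_{22}\le1\le\omega^2\le|a_{12}a_{21}|$. The Metzler matrix with diagonal entries $a_{ii}$ and off-diagonal entries $|a_{ij}|$ is therefore not Hurwitz, and $A_1$ dominates it.

## IV. Interval predictor design

### A. The predictor and its properties

Let $\hat B=[b_1\ \cdots\ b_N\ \ B\ \ I_n]$, and let $\hat C$ be obtained by stacking $c_1,\dots,c_N$ and $I_n$. A *majorant* consists of a Metzler Hurwitz matrix $\mathcal A$ and matrices $\mathcal B,\mathcal C\ge0$ such that
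$$|\hat Ce^{At}\hat B|\le\mathcal Ce^{\mathcal At}\mathcal B,\qquad t\ge0.$$
Partition $\mathcal B$ into $\mathcal B_\theta,\mathcal B_d,\mathcal B_0$ and $\mathcal C$ into $\mathcal C_\theta,\mathcal C_x$ accordingly. With $\zeta_i=c_i\xi$, the predictor is
$$\begin{aligned}\dot\xi&=A\xi+Bd_c,&\xi(0)&=x_c,\\ \dot\eta&=(\mathcal A+\rho\mathcal B_\theta\mathcal C_\theta)\eta+\rho\mathcal B_\theta|\zeta|+\mathcal B_dd_r,&\eta(0)&=\mathcal B_0x_r,\\ \underline x&=\xi-\mathcal C_x\eta,\qquad\overline x=\xi+\mathcal C_x\eta.\end{aligned}\tag{4}$$

A majorant can always be built from the Takenaka–Malmquist expansion [16]. Order the eigenvalues $\lambda_k$ of $A$ so that $\alpha_k=-\operatorname{Re}\lambda_k$ is nonincreasing. Put $\beta_k=\alpha_k/(2n)$ and
$$M_k=-(A+\bar\lambda_kI)^{-1}\prod_{j<k}(A-\lambda_jI)(A+\bar\lambda_jI)^{-1}.$$
Let $E_\beta(t)=\beta e^{-\beta t}$ for $t\ge0$. For a row $c$ and a column $b$, define
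$$h[c,b]=24n^2\sum_{k=1}^n|cM_kb|\,E_{\beta_k}.$$

**Lemma 4.** *For $g(t)=ce^{At}b$,*
$$|g|\le h[c,b]\le144n^3\sum_{k=1}^n\|e^{-\beta_k\cdot}g\|_1\,E_{\beta_k}.\tag{5}$$

*Proof.* Let $\psi_k$ have the Laplace transform $2\alpha_k\Pi_k(s)/(s-\lambda_k)$, where $\Pi_k(s)=\prod_{j<k}(s+\bar\lambda_j)/(s-\lambda_j)$. Apply the identity
$$\frac1{s-a}=-\frac{2\alpha_k}{(s-\lambda_k)(a+\bar\lambda_k)}+\frac{s+\bar\lambda_k}{s-\lambda_k}\cdot\frac{a-\lambda_k}{a+\bar\lambda_k}\cdot\frac1{s-a}$$
with $a=A$, successively for $k=1,\dots,n$. The remainder vanishes by the Cayley–Hamilton theorem, so $e^{At}=\sum_k\psi_k(t)M_k$.

On the line $\operatorname{Re}s=-\beta_k$ we have $|\Pi_k|\le\big(\frac{2n+1}{2n-1}\big)^{n-1}\le e$. By Lemma 1, the impulse response of $\Pi_k$, weighted by $e^{\beta_kt}$, has total variation at most $1+2(n-1)e\le6n$. Therefore
$$|\psi_k(t)|\le12n\alpha_ke^{-\beta_kt}=24n^2E_{\beta_k}(t),$$
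which gives the first inequality. The second follows from $2\alpha_kM_k=\int_0^\infty\bar\psi_k(t)e^{At}dt$. ∎

The *canonical majorant* has $\mathcal A=-\operatorname{diag}(\beta_k)\otimes I_{N+n}$ and $\mathcal C=[I\ \cdots\ I]$, and $\mathcal B$ is the stack of the blocks $24n^2\beta_k|\hat CM_k\hat B|$. With this choice, (4) has $n(n+N+1)$ states.

**Theorem 1.** *Under Assumptions 1 and 2, the predictor (4) ensures (2) for every majorant. It is ISS with respect to $d_c,d_r$ if and only if some diagonal $Q\succ0$ satisfies*
$$(\mathcal A+\rho\mathcal B_\theta\mathcal C_\theta)^\top Q+Q(\mathcal A+\rho\mathcal B_\theta\mathcal C_\theta)\prec0.\tag{6}$$
*Whenever (3) is ISS, the interval matrix $[A_0-\Delta A_-,A_0+\Delta A_+]$ has a majorant of order $n$ satisfying (6).*

*Proof.* Let $z_i=|c_i(x-\xi)|$. Variation of constants gives
$$|\hat C(x-\xi)|\le\mathcal Ce^{\mathcal A\cdot}\mathcal B_0x_r+\mathcal Ce^{\mathcal A\cdot}*\big(\rho\mathcal B_\theta(z+|\zeta|)+\mathcal B_dd_r\big).\tag{7}$$
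The signal $\mathcal C\eta$ equals the right-hand side with $\mathcal C_\theta\eta$ in place of $z$. Gronwall's inequality, applied to $(z-\mathcal C_\theta\eta)^+$, gives $z\le\mathcal C_\theta\eta$, and (2) follows.

The $\xi$-system is ISS. Hence (4) is ISS exactly when the Metzler matrix $\mathcal A+\rho\mathcal B_\theta\mathcal C_\theta$ is Hurwitz, which is (6).

For the last claim, let $A$ be the midpoint of the interval matrix and $R=(\Delta A_++\Delta A_-)/2$ its radius. Use one parameter per entry and $\rho=1$. Since $A_1=A_0+2R$ is Hurwitz, so is $A_0+R$. Moreover, $|e^{At}|\le e^{(A_0+R)t}$. Thus $(A_0+R,|\hat B|,|\hat C|)$ is a majorant, and $\mathcal A+\mathcal B_\theta\mathcal C_\theta=A_1$. ∎

The main result concerns accuracy.

**Theorem 2.** *There is $\kappa=\kappa(n,N)\le C(n+N)^{53}$ with the following property. Let Assumptions 1 and 2 hold, and let (1) be stable at level $\kappa\rho$. Then (4) with the canonical majorant is ISS. Moreover, for each coordinate $k$ there are probability measures $\mu_k,\mu_k'$ on $\mathbb R$, independent of the data, such that for all data and all $t\ge0$,*
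$$w_k^\rho(t)\le\overline x_k(t)-\underline x_k(t)\le m\kappa\,(\mu_k*w_k^{\kappa\rho})(t),\tag{8}$$
$$\overline x_k(t)-\underline x_k(t)\le m\kappa^{N+1}(\mu_k'*w_k^\rho)(t).\tag{9}$$
*In particular, for $1\le p\le\infty$,*
$$\|\overline x_k-\underline x_k\|_{L_p}\le m\kappa\min\big\{\|w_k^{\kappa\rho}\|_{L_p},\ \kappa^N\|w_k^\rho\|_{L_p}\big\}.$$

The predicted radius is a sum of convolutions along chains of parameters. The rest of this section shows that the true system can reproduce each of them up to a controlled loss.

### B. A single parameter

**Lemma 5.** *Let $E$ be a linear map on a real normed space of dimension at most $n$. Let a vector $u$ and a functional $v$ satisfy $\|E\pm uv\|\le1$. Then $g_k=vE^{k-1}u$ obeys*
$$\sum_{k\ge1}|g_k|\le\Gamma:=Cn^3\log^2(2n).$$

*Proof.* Scaling $E$ and $u$ by a factor tending to $1$, we may assume $\|E\pm uv\|<1$. Put $G(z)=\sum_kg_kz^k$, and let $G(e^{\mathrm i\omega})=Me^{\mathrm i\psi}$ have maximal modulus $M$ on the unit circle. By Lemma 1, it suffices to show $M\le Cn^2\log^2(2n)$. Assume $M\ge2$.

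We use the following fact:

(∗) *A bounded real sequence $(y_k)_{k\in\mathbb Z}$ with $|y|\le|g*y|$ is zero.*

Indeed, $x_k=\sum_{i\ge1}E^{i-1}uy_{k-i}$ is bounded, $vx=g*y$, and $x_{k+1}=(E+\theta_kuv)x_k$ with $|\theta_k|\le1$. Strict contraction gives $x=0$. The same argument applies to $(r^kg_k)$ for $0<r\le1$.

*Step 1: values on rational rays.* Applied to sinusoids, (∗) shows that $G$ takes no real value of modulus at least $1$ in the closed disc. Hence $F=\sqrt{1-G^2}$ is analytic there and has positive real part.

Let $K$ be the $d\times d$ matrix of convolution with $(r^kg_k)$ on $d$-periodic sequences. By (∗) and continuity, $\det(I-\Theta K)>0$ for all diagonal $\Theta$ with entries in $[-1,1]$. On sign matrices this positive function has mean $1$, and its Walsh coefficients are the principal minors of $K$ up to sign. These minors therefore have modulus at most $1$. For an eigenvalue $\lambda\ne0$ of $K$, the characteristic equation then gives $2\le(1+1/|\lambda|)^d$, so $|\lambda|\le2d$. Thus
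$$|G(z)|\le2d,\qquad|F(z)|\le3d\qquad\text{whenever }z^d\in[0,1].\tag{10}$$

*Step 2: few harmonics have a large gain.* Fix an integer $L\ge1$, and let $\Omega$ be the part of the circle where $|G|>400L$. The positive harmonic function $\operatorname{Re}\frac F{F+200L}$ is at least $1/2$ on $\Omega$. So the harmonic measure of $\Omega$ at $z$ is at most $|F(z)|/(100L)$. Taking $z=0$ gives $|\Omega|<1/L$. Since $G$ has degree at most $n$, the set $\Omega$ consists of at most $2n$ arcs.

Suppose one arc contains both $e^{\mathrm ij\omega}$ and $e^{\mathrm ij'\omega}$, where $-L\le j<j'\le L$. Put $d=j'-j$. The arc contains all angles between $j\omega$ and $j\omega+s$, for some $s\equiv d\omega\pmod{2\pi}$ with $|s|<1/L$. The angle $\varphi_0=j\omega-js/d$ is a multiple of $2\pi/d$, so (10) excludes $s=0$.

These angles lie within $\varepsilon=L|s|/d<1$ of $\varphi_0$. On them, the Poisson kernel of $z=(1-\varepsilon)e^{\mathrm i\varphi_0}$ is at least $1/(8\pi\varepsilon)$. By (10), this gives $d/(8\pi L)\le3d/(100L)$, which is false.

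Hence at most $2n$ integers $|j|\le L$ have $e^{\mathrm ij\omega}\in\Omega$. Taking $L=1,2,4,\dots$ shows that the symmetric set
$$J=\{0,\pm1\}\cup\{j:|G(e^{\mathrm ij\omega})|>800|j|\}$$
has cardinality $\#J\le3+2n\log_2M$.

*Step 3: a signal avoiding these harmonics.* For $0<\delta\le1/6$, rescaling a fixed smooth bump gives a real $2\pi$-periodic function $\chi$ equal to $1$ within distance $\delta$ of $\pm\pi/2$. Its Fourier coefficients satisfy $|\hat\chi_j|\le C_1\delta(1+\delta|j|)^{-3}$, with $C_1\ge1$. Choose $\delta=1/(2C_1\#J)$.

The norm $\|f\|=\sum_j(1+\delta|j|)|\hat f_j|$ is submultiplicative, and $\|\chi\|\le C$. The Fourier projection $P_J$ on $J$ satisfies
$$\|P_J(\chi f)\|\le C_1\delta\,\#J\,\|f\|=\|f\|/2.$$
So the equation $f_0=\cos(\cdot-\psi)+P_J(\chi f_0)$ has a real solution with $\|f_0\|\le4$. The function $f=(1-\chi)f_0$ satisfies $P_Jf=\cos(\cdot-\psi)$ and $\|f\|\le C$.

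Take $y_k=f(\varphi_1-k\omega)$, where $f(\varphi_1)\ne0$. Then $(g*y)_k=\tilde f(\varphi_1-k\omega)$, with
$$|\tilde f(\varphi)-M\cos\varphi|\le800\sum_{j\notin J}|j||\hat f_j|\le C/\delta.$$
Wherever $f(\varphi)\ne0$, we have $|\cos\varphi|\ge\delta/2$. If $M$ exceeded a large constant times $\delta^{-2}$, then $|f|\le|\tilde f|$ would hold everywhere, contradicting (∗). Hence $M\le C(3+2n\log_2M)^2$, which gives the required bound. ∎

### C. Chains of parameters

In this subsection and the next, consider $\ell\le N$ parameters $(b_i,c_i)$, $1\le i\le\ell$, for which the system is stable at level $1$. Put $P=n+N$.

For a row $p$, let $\mathcal R_\tau(p)$ be the closed convex hull of the rows $p\Phi$, where $\Phi$ ranges over the transition matrices of duration $\tau$. It contains $pe^{A\tau}$, and $\mathcal R_\sigma(p')\subset\mathcal R_{\tau+\sigma}(p)$ for $p'\in\mathcal R_\tau(p)$. Let $\|p\|$ be the supremum of the Euclidean norms of $p\Phi$ over all transition matrices. Then $\|p'\|\le\|p\|$ on $\mathcal R_\tau(p)$.

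A *gate* $(Y,\tau,u,v)$ consists of an $A$-invariant space of rows $Y$, a duration $\tau>0$, a column $u$ and a row $v\in Y$ such that
$$p(e^{A\tau}\pm uv)\in\mathcal R_\tau(p)\qquad\text{for all }p\in Y.$$
A gate thus acts like one rank-one parameter in discrete time. By convexity, $u$ may be multiplied by any number in $[-1,1]$.

Two gates on the same space, together with a pause $s\ge0$, give the gate
$$\big(Y,\ \tau_1+s+\tau_2,\ (v_2e^{As}u_1)u_2,\ v_1\big).\tag{11}$$
To see this, average $p(e^{A\tau_2}+\epsilon u_2v_2)e^{As}(e^{A\tau_1}\pm\epsilon u_1v_1)$ over $\epsilon=\pm1$.

Passing to a longer time scale requires removing the fast modes. Fix $\gamma=C_2P\log P$ with $C_2$ large. For $T>0$, put $\Delta=T/(2n)$, and let $a\ge0$ be the smallest number such that no $\alpha_k$ lies in $(a,a+\gamma/\Delta)$. Then $a\le n\gamma/\Delta$, and $a$ is nonincreasing in $T$.

Let $Y_T$ be the spectral space of rows associated with $\alpha_k\le a$. It shrinks as $T$ grows. If $n'$ eigenvalues have $\alpha_k>a$, define the real matrix
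$$F_T=e^{A(T-n'\Delta)}\prod_{\alpha_k>a}\big(e^{A\Delta}-e^{\lambda_k\Delta}I\big)=\sum_{i=0}^{n'}f_ie^{A(T-i\Delta)}.$$
Then $vF_T\in Y_T$ for every row $v$, and
$$f_0=1,\qquad|f_i|\le(ne^{-a\Delta-\gamma})^i,\qquad\sum_{i\ge1}|f_i|\le\frac1{8P}.\tag{12}$$
Put $U=132n^4\gamma(1+\Gamma)$.

**Lemma 6.** *(a) For each $i$, $(Y_T,2T,\frac TUe^{AT}b_i,c_iF_T)$ is a gate.*

*(b) If $(Y,\tau,u,v)$ is a gate and $Y_T\subset Y$, then $(Y_T,\tau+2T,\frac T{U\tau}e^{AT}u,vF_T)$ is a gate.*

*Proof.* We start with (b). Fix $p\in Y_T$ and a column $x$. On $[0,2T]$, put
$$y(s)=pe^{As}u,\qquad q(s)=ve^{A(2T-s)}x,\qquad\Lambda=\sup_{z>0}\ z\int_{\{|y|\ge z\}}|q|.$$

*Step 1: steering.* Lemma 5, applied on $Y$, gives $\sum_{k\ge0}|ve^{Ak\tau}u|\le\Gamma$. Fix $z>0$ and $s\in[0,\tau)$. Start from $p_0=pe^{As}$. For each $k\ge0$ with $s_k=s+k\tau\le2T$, set
$$p_{k+1}=p_ke^{A\tau}+e_kv,\qquad e_k=\frac z{1+\Gamma}\operatorname{sign}q(s_k)\,\mathbf 1_{\{|y(s_k)|\ge z\}}.$$
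Since $|p_ku-y(s_k)|\le\Gamma z/(1+\Gamma)$, we have $|e_k|\le|p_ku|$. Hence $p_{k+1}\in\mathcal R_\tau(p_k)$. Completing with the nominal flow gives
$$pe^{A(\tau+2T)}+\sum_ke_kve^{A(2T-s_k)}\in\mathcal R_{\tau+2T}(p).$$
Multiply by $x$, average over $s$ and optimize over $z$:
$$\sup_{p'\in\mathcal R_{\tau+2T}(p)}p'x\ \ge\ pe^{A(\tau+2T)}x+\frac\Lambda{(1+\Gamma)\tau}.\tag{13}$$
By the separation theorem, it remains to prove
$$T|y(T)|\,|vF_Tx|\le132n^4\gamma\Lambda,\qquad\text{where }vF_Tx=\sum_if_iq(T+i\Delta).\tag{14}$$

*Step 2: the term $i=0$.* Assume $y(T)\ne0$, and put $K=(16C_0n^4)^n\le e^\gamma$. By Lemma 2, for any interval $I$ the set
$$Z_I=\big\{s\in I:|y(s)|<K^{-1}e^{-a|I|}\max\nolimits_I|y|\big\}$$
has measure at most $|I|/(16n^4)$. For $I=[0,2T]$, Lemma 3 then yields
$$\int_{I\setminus Z_I}|yq|\ge\frac{T|y(T)q(T)|}{8n^2}.$$
The set $I\setminus Z_I$ is covered by at most $2aT+\log K+1\le6n^2\gamma$ bands $\{z\le|y|<ez\}$. Each band contributes at most $e\Lambda$ to the integral. Thus $T|y(T)q(T)|\le131n^4\gamma\Lambda$.

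*Step 3: the terms $i\ge1$.* Put $s=T+i\Delta$ and $I=[T,s+\Delta/(2n)]$, so that $|I|\le T$. The Cayley–Hamilton theorem for $e^{A\epsilon}$ gives
$$|q(s)|\le\sum_{k=1}^n\binom nk|q(s+k\epsilon)|,\qquad0<\epsilon\le\frac T{4n^3}.$$
All the points $s+k\epsilon$ lie in $I\setminus Z_I$, except for a set of $\epsilon$ of measure at most $n|Z_I|\le T/(16n^3)$. Integrating over the other $\epsilon$ gives
$$T|q(s)|\le8n^32^n\int_{I\setminus Z_I}|q|.$$
On $I\setminus Z_I$ we have $|y|\ge K^{-1}e^{-ai\Delta-\gamma/2}|y(T)|$. By (12), for large $C_2$,
$$T|y(T)|\sum_{i\ge1}|f_i||q(T+i\Delta)|\le16n^42^nKe^{-\gamma/2}\Lambda\le\Lambda.$$
This proves (14), and hence (b).

For (a), take $u=b_i$ and $v=c_i$. Given $\epsilon>0$, the matrices $e^{-\epsilon\tau}(e^{A\tau}\pm\tau uv)$ are contractions for small $\tau$, because $e^{A\tau}\pm\tau uv=e^{(A\pm uv)\tau}+O(\tau^2)$. Apply Lemma 5, then let $\tau\to0$ and $\epsilon\to0$. This gives $\|ve^{A\cdot}u\|_1\le\Gamma$.

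Now solve $\dot p'=p'A+e(s)v$ with $p'(0)=p$, where $e(s)$ is given by the formula of Step 1. Again $|e|\le|p'u|$, so $p'(2T)\in\mathcal R_{2T}(p)$. This yields (13) with duration $2T$ and last term $\Lambda/(1+\Gamma)$. The estimate (14) is unchanged. ∎

Add an arbitrary column $b_0$ and an arbitrary row $c_{\ell+1}$, and put $g_k(t)=c_{k+1}e^{At}b_k$ for $0\le k\le\ell$. Suppose that times $t_k>0$ satisfy
$$H_k:=t_k|g_k(t_k)|>0,\qquad|g_k|\le2|g_k(t_k)|\ \text{ on }[t_k/2,t_k].\tag{15}$$
If $g_k\not\equiv0$ and $\beta\ge0$, any maximizer of $te^{-\beta t}|g_k(t)|$ has this property.

Write $Y[t]=Y_{t/(4P)}$ and $F[t]=F_{t/(4P)}$. A *$t$-filter of depth $d\le P$* is a product $\Psi$ of at most $d$ matrices $F[t']$ with $t'\le t$. By (12), it equals $e^{A\sigma'}$ for some $\sigma'\le t/4$, plus a combination of matrices $e^{As}$, $0\le s\le\sigma'$, with total absolute weight at most $1/4$.

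Let $\Psi$ be a $t_k$-filter and $0\le\sigma\le t_k/4$. Put $\tilde g(s)=c_{k+1}\Psi e^{As}e^{A\sigma}b_k$ and $s_0=t_k-\sigma-\sigma'\in[t_k/2,t_k]$. Then (15) and Lemma 3 give
$$|\tilde g(s_0)|\ge\frac{|g_k(t_k)|}2,\qquad\int_0^{2t_k}|\tilde g|\ge\frac{H_k}{16n^2}.\tag{16}$$
Put $V=24P^2U$.

**Lemma 7.** *Let $1\le i\le j\le\ell$ and $d=j-i+1$. Let $t>0$ satisfy $t\ge t_k$ for $i\le k<j$. Then there is a gate $(Y[t],\tau,\nu e^{A\sigma}b_j,c_i\Psi)$, where $\Psi$ is a $t$-filter of depth $d$ and*
$$\nu=tV^{1-2d}H_i\cdots H_{j-1},\qquad0\le\sigma\le\frac{dt}{4P},\qquad\tau\le(3d-2)t.$$

*Proof.* For $d=1$, use Lemma 6(a). Otherwise, choose $k\in[i,j)$ with the largest $t_k$. Take the gates of the blocks $[i,k]$ and $[k+1,j]$ at scale $t_k$, with coefficients $\nu_1,\nu_2$. Join them by (11), using the pause $s_0$ from (16).

The joined gate has duration at most $(3d-3)t_k$ and a coefficient of modulus at least $\nu_1\nu_2|g_k(t_k)|/2$. Apply Lemma 6(b) with $T=t/(4P)$. The modulus of the coefficient becomes at least
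$$\frac{\nu_1\nu_2|g_k(t_k)|}2\cdot\frac t{4PU\cdot3Pt_k}=\nu.$$
This last operation adds $1$ to the depth, $T$ to $\sigma$ and $2T\le t$ to the duration. The other bounds follow. ∎

### D. Cycles and paths

Put $h_k=h[c_{k+1},b_k]$ and
$$\vartheta=288\pi n^5V^2=O(P^{25}\log^6P).$$
The next two lemmas are trivial if one of the $g_k$ involved vanishes identically, so this case is excluded in their proofs.

**Lemma 8.** *If $\ell\ge1$ and $c_{\ell+1}=c_1$, then $\|h_\ell*\cdots*h_1\|_1\le\vartheta^\ell$.*

*Proof.* Let $t_k$ maximize $t|g_k(t)|$. By (5) and Lemma 1, $\|h_k\|_1\le288\pi n^5H_k$. Relabel cyclically so that $t_\ell$ is largest, and take the gate $(Y,\tau,u,v)$ of the block $[1,\ell]$ at scale $t_\ell$.

For $p\in Y$ we have $\|puv\|\le\|p\|$. Choosing $p=ve^{As_0}$ gives $|ve^{As_0}u|\le1$. By (16), $H_1\cdots H_\ell\le2V^{2\ell-1}\le V^{2\ell}$. ∎

We now turn to reachable sets. Let $S(t,p)$, $t\in\mathbb R$, be seminorms in the row $p$ such that
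$$S(t,p')\le S(t+\tau,p)\qquad\text{for }p'\in\mathcal R_\tau(p).\tag{17}$$
In the application, $S(t,p)$ is the width of a reachable set in the direction $p$.

For a locally finite positive measure $r$ on $[0,\infty)$, call $(Y,\tau,u,r)$ a *source* if, for all $p\in Y$, $t\in\mathbb R$ and $L>0$,
$$S(t,p)\ge S\big(t-L-\tau,pe^{A(L+\tau)}\big)+\big((|pe^{A\cdot}u|\mathbf 1_{[0,L)})*r\big)(t).\tag{18}$$

Fix a measurable function $w\ge S(\cdot,c_{\ell+1})$. Write $f\preceq K$ if $f\le\mu*w$ for a positive measure $\mu$ on $\mathbb R$ that has mass at most $K$ and does not depend on $S,r,w$. Shifting $f$ in time preserves this relation. Convolving $f$ with a fixed positive measure multiplies $K$ by the mass of that measure.

**Lemma 9.** *If (17) holds and $(\mathbb R^{1\times n},0,b_0,r)$ is a source, then*
$$h_\ell*\cdots*h_0*r\preceq\vartheta^{\ell+1}.$$

*Proof.* In Steps 1–3, fix any times $t_k$ satisfying (15).

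*Step 1: the output end.* Let $1\le j\le\ell+1$ and $d=\ell+1-j$. We claim that some $(\max_{k\ge j}t_k)$-filter $\Psi_j$ of depth $d$ satisfies
$$H_j\cdots H_\ell\,S(\cdot,c_j\Psi_j)\preceq V^{2d}.\tag{19}$$
For $d=0$, take $\Psi_j=I$. Otherwise, choose $k\ge j$ with the largest $t_k$, and put $p_s=c_{k+1}\Psi_{k+1}F[t_k]e^{As}\in Y[t_k]$. By induction, (12) and (17),
$$H_{k+1}\cdots H_\ell\,S(\cdot,p_s)\preceq2V^{2(\ell-k)}\qquad\text{for each }s\ge0.\tag{20}$$

Take the gate $(Y[t_k],\tau,u,v)$ of the block $[j,k]$ at scale $t_k$, and let $\Psi_j$ be its filter, so that $v=c_j\Psi_j$. The row $(p_su)v$ is half the difference of two elements of $\mathcal R_\tau(p_s)$. Hence
$$|p_su|\,S(t,v)\le S(t+\tau,p_s).$$
For $s=s_0$, (16) gives $|p_su|\ge\frac12V^{1-2(k-j+1)}H_j\cdots H_k$. Since $V\ge4$, (19) follows.

*Step 2: the source end.* Let $0\le j\le\ell$ and $\hat t=\max_{k<j}t_k$. We claim that there is a source $(Y[\hat t],\tau_j,e^{A\sigma_j}b_j,\phi_j*r)$ with $0\le\sigma_j\le\hat t/4$ and $\tau_j\le5j\hat t$. Here $\phi_j$ is a positive measure on $[0,\tau_j]$, independent of $S$ and $r$, with mass at least $V^{-2j}H_0\cdots H_{j-1}$. For $j=0$ this means the given source, with $\sigma_0=\tau_0=0$ and $\phi_0$ the unit mass at $0$.

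For $j\ge1$, choose $k<j$ with $t_k=\hat t$. Take the gate $(Y[\hat t],\tau,u,v)$ of the block $[k+1,j]$ at scale $\hat t$, and write $u=\nu e^{A\sigma_j}b_j$. For $p\in Y[\hat t]$, put $p_\pm=p(e^{A\tau}\pm uv)\in Y[\hat t]$. Then $S(t,p)\ge S(t-\tau,p_\pm)$.

Apply the source of index $k$ to $p_\pm$ with $L=2\hat t$, and average the two inequalities. Convexity of $S$ and the inequality $|a+b|+|a-b|\ge2|b|$ give
$$S(t,p)\ge S(t-\tau_j,pe^{A\tau_j})+\tau_j\,|pe^{A\sigma_j}b_j|\,(\phi_j*r)(t).\tag{21}$$
Here $\tau_j=\tau+2\hat t+\tau_k\le5j\hat t$, and $\phi_j$ is the measure
$$\frac\nu{\tau_j}\big(|ve^{A\cdot}e^{A\sigma_k}b_k|\mathbf 1_{[0,2\hat t)}\big)*\phi_k$$
delayed by $\tau$. The bound on its mass follows from Lemma 7, (16) and $V\ge80Pn^2$.

To obtain (18), fix $L>0$ and $s\in[0,\tau_j)$. Apply (21) successively to the rows $pe^{A(s+i\tau_j)}$ at the times $t-s-i\tau_j$, for all $i\ge0$ with $s+i\tau_j<L$. Use (17) before the first application and after the last. Averaging over $s$ proves the claim.

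*Step 3: joining the ends.* Choose $k\in[0,\ell]$ with the largest $t_k$. The derivation of (20) from (19) applies to this $k$. Apply the source of index $k$ to the row $p_0$ in (20), with $L=2t_k$, and drop the first term on the right of (18).

By (16), this gives $S(\cdot,p_0)\ge\phi*r$. The measure $\phi$ is supported in $[0,5Pt_k]$ and has mass at least $V^{-2k}H_0\cdots H_k/(16n^2)$. Let $\bar\phi$ be $\phi$ normalized to mass one. Then (20) yields
$$H_0\cdots H_\ell\ \bar\phi*r\preceq32n^2V^{2\ell}\le V^{2\ell+1}.\tag{22}$$

*Step 4: the majorant.* Expand $h_\ell*\cdots*h_0$ using the upper bound in (5). There are $n^{\ell+1}$ terms, one for each choice of rates $\beta^{(0)},\dots,\beta^{(\ell)}\in\{\beta_1,\dots,\beta_n\}$. For a given term, let $t_i$ maximize $te^{-\beta^{(i)}t}|g_i(t)|$. By Lemma 1, the term is at most
$$(288\pi n^4)^{\ell+1}\Big(\prod_iH_ie^{-\beta^{(i)}t_i}\Big)E_{\beta^{(\ell)}}*\cdots*E_{\beta^{(0)}}.$$

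Let $t_k$ be the largest of these times, and put $\beta=\beta^{(k)}$. Define $\tilde E=E_\beta+\beta\mathbf 1_{[-5Pt_k,0)}$. Then
$$E_\beta\le\tilde E*\bar\phi,\qquad\|\tilde E\|_1=1+5P\beta t_k\le Ve^{\beta t_k}.$$
The other factors $E_{\beta^{(i)}}$ have mass one. By (22), the term convolved with $r$ is $\preceq(288\pi n^4V^2)^{\ell+1}$. Summing over the terms proves the lemma. ∎

### E. Proof of Theorem 2

Put
$$\kappa=16N^2\vartheta^2=O(P^{52}\log^{12}P),\qquad\rho'=\kappa\rho.$$
Let $\rho_1$ be either $2N\vartheta\rho$ or $\rho$. In both cases $8N\vartheta\rho_1\le\rho'$. Fix a coordinate $k$, let $c_*$ be the corresponding coordinate row, and understand $\preceq$ with respect to $w=w_k^{\rho_1}$. Write $h_{ij}=h[c_i,b_j]$ for the kernel of the edge from $j$ to $i$, allowing $i=*$.

*Step 1: stability.* Every closed walk on $\{1,\dots,N\}$ splits into simple cycles. Apply Lemma 8 to the vectors $\rho'b_i$. The convolution of the kernels along a closed walk with $q$ edges then has mass at most
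$$(\vartheta/\rho')^q.\tag{23}$$
So the trace of the $q$-th power of $-\rho\,\mathcal C_\theta\mathcal A^{-1}\mathcal B_\theta=\rho[\|h_{ij}\|_1]$ is at most $(N\vartheta/\kappa)^q$. This nonnegative matrix therefore has spectral radius below one, and (6) holds.

*Step 2: expansion of the radius.* Iterate the equation corresponding to (7). It expresses $(\mathcal C_x\eta)_k$ as a sum, over all $q\ge0$ and all sequences $i_1,\dots,i_q$, of $\rho^q$ times the terms
$$h_{*i_q}*\cdots*h_{i_2i_1}*h[c_{i_1},b]*r,\tag{24}$$
$$h_{*i_q}*\cdots*h_{i_2i_1}*|\zeta_{i_1}|.\tag{25}$$
The pair $(b,r)$ takes $m+n$ values. Either $b$ is the $j$-th column of $B$ and $r=d_{r,j}(t)\,dt$, or $b$ is the $j$-th coordinate vector and $r$ is the mass $x_{r,j}$ at $0$. For $q=0$, (24) means $h[c_*,b]*r$, and (25) is absent.

Steps 3 and 4 show that both terms are $\preceq\vartheta(\vartheta/\rho_1)^q$ when the indices are distinct.

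*Step 3: uncertain inputs and initial states.* Let $S(t,p)=\sup p(x(t)-x'(t))$ over pairs of admissible trajectories at level $\rho_1$, with $S=0$ for $t<0$. Continuing two trajectories with the same $\theta$ and $d$ proves (17).

Now continue them with $\theta=0$ and extreme values of $d_j$ of the appropriate signs. This proves (18), with $\tau=0$, for the $j$-th column of $B$. For a coordinate vector, the last term of (18) vanishes unless $t-L<0\le t$. In that case, use two initial states differing in that coordinate. Lemma 9, applied to the vectors $\rho_1b_i$, gives the claim for (24).

*Step 4: uncertainty generated by the nominal motion.* The signal $|\zeta_{i_1}|$ need not define a source, since $c_{i_1}x$ may vanish while $c_{i_1}\xi$ does not. Relabel the indices as $1,\dots,q$, and put
$$f_j=h_{*q}*\cdots*h_{j+1,j}*|\zeta_j|.$$
We prove $f_1\preceq4(\vartheta/\rho_1)^q$ by induction on $q$.

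Consider only the trajectories at level $\rho_1$ with $x(0)=x_c$, $d=d_c$ and $\theta_i=0$ for $i>q$. Define $S$ from them as above. It satisfies (17) for these $q$ parameters, and $S(\cdot,c_*)\le w$. By (7), each such trajectory obeys
$$|c_1x|\ge r:=\Big(|\zeta_1|-\sum_{j=1}^q\omega_j*|\zeta_j|\Big)^+.$$
Here $\omega_j$ is the sum, over walks in $\{1,\dots,q\}$ from $j$ to $1$ with $l\ge1$ edges, of $\rho_1^l$ times the convolution of their kernels.

Given $p$ and $t$, continue one trajectory with $\theta=0$ and the other by
$$\dot x(s)=Ax+Bd_c+\rho_1b_1\operatorname{sign}\big(pe^{A(t-s)}b_1\big)\min\{r(s),|c_1x|\}.$$
This equation is Lipschitz in $x$, and its solution belongs to the class under consideration. The minimum therefore equals $r(s)$. Thus $(\mathbb R^{1\times n},0,b_1,\rho_1r)$ is a source. Lemma 9, applied to the parameters $2,\dots,q$, gives
$$f:=h_{*q}*\cdots*h_{21}*r\preceq(\vartheta/\rho_1)^q.$$

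By the definition of $r$,
$$f_1\le f+\sum_{j=1}^q\epsilon_j*f_j,\qquad\epsilon_j=\omega_j*h_{j,j-1}*\cdots*h_{21},\quad\epsilon_1=\omega_1.$$
Each $\epsilon_j$ is a sum over closed walks. By (23),
$$\|\epsilon_j\|_1\le(\vartheta/\rho')^{j-1}\sum_{l\ge1}(N\vartheta\rho_1/\rho')^l\le\tfrac14(\vartheta/\rho')^{j-1}.$$
The induction hypothesis applies to $f_j$ for $j\ge2$. Since $\rho_1/\rho'\le1/8$,
$$f+\sum_{j\ge2}\epsilon_j*f_j\preceq(\vartheta/\rho_1)^q\sum_{j\ge1}(\rho_1/\rho')^{j-1}\le2(\vartheta/\rho_1)^q.$$
Finally, $f_1$ is bounded and $\|\epsilon_1\|_1\le1/4$. A Neumann series removes the term $\epsilon_1*f_1$ at the cost of a factor $4/3$. This completes the induction.

*Step 5: summation.* Erase loops from an arbitrary sequence of length $q$. This leaves $l\le N$ distinct indices and keeps the first and last ones. Since convolution is commutative, (23) and Steps 3–4 show that each term, including its factor $\rho^q$, is
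$$\preceq\vartheta\,(\vartheta\rho/\rho_1)^l(\vartheta/\kappa)^{q-l}.$$
For $\rho_1=2N\vartheta\rho$, this is at most $\vartheta(2N)^{-q}$. For $\rho_1=\rho$, it is at most $\kappa^N\vartheta(2N)^{-q}$.

There are at most $(m+n+1)N^q$ terms of length $q$. The width is twice the radius, and $4(m+n+1)\vartheta\le m\kappa$. The first choice of $\rho_1$ gives (8), because $w_k^{\rho_1}\le w_k^{\kappa\rho}$. The second gives (9). None of the measures used depends on the data, and their sums can be scaled up to the stated masses. The $L_p$ bounds follow from Minkowski's inequality. ∎

**Remark 1.** The averages in (8) and (9) are two-sided, so no bound on the ratio of widths at a single instant is claimed. The exponent $53$ has not been optimized and is too large for numerical use. It enters neither the predictor nor the test (6). For a general polytope, Theorem 2 applies to an enclosing system of the form (1).

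**Remark 2.** Intersecting valid intervals preserves (2), (8) and (9). If (3) is ISS, running it beside (4) therefore keeps these guarantees and gives intervals that are never wider than those of [1].

**Example (motivating, continued).** Take $N=1$, so that the canonical predictor has eight states. For $A'$ with $b_1=0$, Theorem 2 applies for every $\varepsilon>0$. For $A''$ with $b_1=c_1^\top=[1\ \ 0]^\top$, the Euclidean norm of unforced solutions is nonincreasing at level $1$. Theorem 2 then applies for all $\rho\le1/\kappa$ and all $\omega$. The order and the accuracy factors depend on neither $\varepsilon$ nor $\omega$.

## V. Prediction for a self-driving vehicle

Consider the longitudinal model of [1] for a vehicle following a leader, with both braking terms active. Let $x_1$ be the deviation of the gap from its equilibrium value. Let $x_2,x_3$ be the speed deviations of the follower and the leader. With time gap $T_g\ge0$ and a disturbance $d$ acting on the leader,
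$$\begin{aligned}\dot x_1&=x_3-x_2,\\ \dot x_2&=-k_1x_2+k_2(x_3-x_2)+k_3(x_1-T_gx_2),\\ \dot x_3&=-k_4x_3+d.\end{aligned}$$
Each behavioural gain $k_i=\bar k_i(1+\theta_i(t))$ multiplies a rank-one matrix, so the model has the form (1) with $n=3$ and $N=4$. The nominal characteristic polynomial is
$$(s+\bar k_4)\big(s^2+(\bar k_1+\bar k_2+T_g\bar k_3)s+\bar k_3\big),$$
which is Hurwitz for all positive nominal gains.

The canonical predictor has $24$ states. It does not need the diagonalization with real eigenvalues used in [1], so underdamped drivers are covered. Its stability is decided by (6). If the model is stable at level $\kappa\rho$, then (8) and (9) hold with factors independent of the nominal gains.

## VI. Conclusion

For LPV systems with independent rank-one parameters and a Hurwitz nominal matrix, an interval predictor of polynomial order has been constructed without a Metzler assumption. Its stability is characterized exactly by an LMI. Under a stability margin polynomial in the dimensions, its width is bounded by a moving average of the exact width, for every initial box and all bounded input bounds. The factor is polynomial relative to the enlarged uncertainty, and depends only on the dimensions relative to the original one. Sharp exponents and a causal version of the estimate remain open.

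## References

[1] E. Leurent, D. Efimov, T. Raïssi, and W. Perruquetti, "Interval prediction for continuous-time systems with parametric uncertainties," in *Proc. IEEE CDC*, 2019. arXiv:1904.04727.

[2] E. Leurent, D. Efimov, and O.-A. Maillard, "Robust-adaptive interval predictive control for linear uncertain systems," in *Proc. IEEE CDC*, 2020. arXiv:2007.10401.

[3] M. Abate, M. Dutreix, and S. Coogan, "Tight decomposition functions for continuous-time mixed-monotone systems with disturbances," *IEEE Control Systems Letters*, vol. 5, 2021.

[4] F. Mazenc and O. Bernard, "Interval observers for linear time-invariant systems with disturbances," *Automatica*, vol. 47, 2011.

[5] F. Zhu, T. Pati, and S. Z. Yong, "Time-invariant polytopic and interval observers for uncertain linear systems via non-square transformation," arXiv:2512.03160, 2025.

[6] F. Blanchini and S. Miani, *Set-Theoretic Methods in Control*. Birkhäuser, 2nd ed., 2015.

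[7] L. Bako and V. Andrieu, "On the tightest interval-valued state estimator for linear systems," arXiv:1805.04182, 2018.

[8] M. Khammash and J. B. Pearson, "Performance robustness of discrete-time systems with structured uncertainty," *IEEE Trans. Automatic Control*, vol. 36, 1991.

[9] S. M. Rump, "Conservatism of the circle criterion: solution of a problem posed by A. Megretski," *IEEE Trans. Automatic Control*, vol. 46, 2001.

[10] S. M. Rump, "Theorems of Perron–Frobenius type for matrices without sign restrictions," *Linear Algebra Appl.*, vol. 266, 1997.

[11] A. Berman and R. J. Plemmons, *Nonnegative Matrices in the Mathematical Sciences*. SIAM, 1994.

[12] K. Glover, R. F. Curtain, and J. R. Partington, "Realisation and approximation of linear infinite-dimensional systems with error bounds," *SIAM J. Control Optim.*, vol. 26, 1988.

[13] S. Boyd and J. Doyle, "Comparison of peak and RMS gains for discrete-time systems," *Systems & Control Letters*, vol. 9, 1987.

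[14] F. L. Nazarov, "Local estimates for exponential polynomials and their applications to inequalities of the uncertainty principle type," *St. Petersburg Math. J.*, vol. 5, 1994.

[15] P. Borwein and T. Erdélyi, "Nikolskii-type inequalities for shift invariant function spaces," *Proc. Amer. Math. Soc.*, vol. 134, 2006.

[16] P. S. C. Heuberger, P. M. J. Van den Hof, and B. Wahlberg, eds., *Modelling and Identification with Rational Orthogonal Basis Functions*. Springer, 2005.
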